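# ON THE RIGIDITY OF ATTENTION RANK: THE DISTANCE FROM INITIALIZATION TO FULL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On $n$ orthonormal tokens, a hardmax attention head with standard Gaussian weights has expected rank at most about $0.63n$, and experiments suggest that training hardly changes attention rank. We determine how far the weights must move to break this barrier on one fixed orthonormal input. Let $D$ be the least squared displacement per token of the query and key weights that gives full rank, and let the head dimension $d_h$ tend to infinity with $n$. We prove that (i) if $d_h\ll\log n$, then $D\to1/2$, and normalizing the keys accounts for the whole cost; (ii) if $\log n/d_h\to\alpha\in(0,\infty)$, then $D$ tends to a Gaussian asymmetric least-squares loss with weight $\tanh\alpha$; (iii) if $\log n\ll d_h\ll\log^2n$, then $D$ vanishes at an explicit rate, with an exact leading constant; (iv) if $d_h=\Omega(\log^2n)$, then $D$ has order $1/\log n$. The first three laws extend to every target rank proportional to $n$. Consequently, for every head dimension, the bound $(1-e^{-1}+o(1))n$ holds with high probability on an entire Frobenius ball of radius $o(\sqrt{n/\log n})$ around the initialization. This radius is optimal in order when $d_h=\Omega(\log^2n)$.

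## 1 INTRODUCTION

Transformers route information between tokens through attention matrices (Vaswani et al., 2017). At low temperature each query selects one key, and the rank of the attention matrix counts the keys that are selected. Anonymous (n.d.) proved that, for orthonormal inputs and Gaussian weights, this rank has expectation at most $(1-e^{-1})n+1$ for large $n$. They also observed that attention rank stays nearly constant during training and that higher rank accompanies lower loss.

Their theorem describes the initial weights. Trained weights depend on the initialization in a complicated way, and the independence of the rows, on which the theorem rests, is lost after the first update. Three questions arise:

1. On how large a neighborhood of the initialization does the low-rank barrier hold?
2. How does the cost of reaching a high rank depend on the head dimension?
3. Which changes to the queries and keys raise the rank most cheaply?

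We answer them in the same model, with lower bounds and matching constructions. Our contributions are the following.

1. **An exact law for small heads**: When $1\ll d_h=O(\log n)$, the squared distance per token to rank $\rho n$ is of constant order. Its limit is a one-dimensional minimum that depends on the head dimension only through $\tanh(\log n/d_h)$.
2. **An exact law for intermediate heads**: When $\log n\ll d_h\ll\log^2n$, we find the leading term of this distance. It changes form at $d_h\asymp\log^2n/\log\log n$.
3. **The optimal radius of the barrier**: With high probability, the bound $(1-e^{-1}+o(1))n$ holds simultaneously for all weights within distance $o(\sqrt{n/\log n})$. When $d_h=\Omega(\log^2n)$, some weights within distance $O(\sqrt{n/\log n})$ give full rank.
4. **Optimality of key normalization**: When $1\ll d_h\ll\log n$, an asymptotically cheapest route to full rank is to normalize the keys and then adjust the queries at vanishing cost per token.

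Section 2 reviews earlier work, and Section 3 defines the distance. Section 4 states the theorems with proof sketches, and Section 5 discusses their meaning and limits. Complete proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $L=\log n$, and $x_\pm=\max(\pm x,0)$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$ with $d_h=d_h(n)$, and $a\ll b$ means $a/b\to0$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2 RELATED WORK

The closest work is Anonymous (n.d.), whose model we adopt and whose bound concerns a ball of radius zero. Bhojanapalli et al. (2020) and Amsel et al. (2025) study how head size limits what attention can represent. Dong et al. (2021) prove rank collapse with depth. Nait Saada et al. (2024) and Hayase & Karakida (2026) analyze spectra of softmax attention at initialization, and Li & Yao (2026) study a diagonal surrogate motivated by trained scores. Haris et al. (2026) consider stability under random input noise. Our perturbations act on the weights and may be chosen adversarially after the initialization is seen.

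The role of key norms is known qualitatively. Demeter et al. (2020) showed that a vector inside the convex hull of its competitors cannot win a dot-product comparison. Brody et al. (2023) observed that normalization makes every key selectable, and Henry et al. (2020) proposed normalizing queries and keys. The dominance of a few points in high-dimensional search is known as hubness (Radovanović et al., 2010). Our construction for very small heads starts from the observation of Brody et al. We add a matching of distinct queries to the keys and a proof that no other perturbation is asymptotically cheaper.

Asking for the distance to a different rank is in the spirit of matrix rigidity (Valiant, 1977), and balls around the initialization are standard in lazy training (Chizat et al., 2019). We control lower tails of convex functions with Ehrhard's inequality, an idea due to Kwapień (1994) and Paouris & Valettas (2018). We know of no earlier determination of the distance from initialization to a given attention rank.

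## 3 THE DISTANCE TO HIGH RANK

### 3.1 Formulations

Fix an input $\mathbf X\in\mathbb R^{n\times d}$ with $\mathbf X\mathbf X^\top=\mathbf I_n$. Let $\mathbf W_q,\mathbf W_k\in\mathbb R^{d\times d_h}$ have independent $\mathcal N(0,1)$ entries. These assumptions are in force throughout. For arbitrary weights, put

$$\operatorname{rk}(\mathbf W_q',\mathbf W_k')=\operatorname{rank}\operatorname{hardmax}\big(\mathbf X\mathbf W_q'\mathbf W_k'^{\top}\mathbf X^\top\big).$$

Here hardmax replaces each row by the indicator of its largest entry, with ties going to the smallest index. For $\rho\in(0,1]$, define

$$D(\rho)=\frac1n\inf\Big\{\|\mathbf W_q'-\mathbf W_q\|_F^2+\|\mathbf W_k'-\mathbf W_k\|_F^2:\ \operatorname{rk}(\mathbf W_q',\mathbf W_k')\ge\rho n\Big\}.$$

Any training procedure that reaches rank $\rho n$ on $\mathbf X$ must move the weights by at least $\sqrt{nD(\rho)}$.

### 3.2 A Geometric Form

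The rows $q_i$ of $\mathbf X\mathbf W_q$ and $k_j$ of $\mathbf X\mathbf W_k$ are $2n$ independent standard Gaussian vectors in $\mathbb R^{d_h}$. A weight change $\mathbf E$ satisfies $\|\mathbf X\mathbf E\|_F\le\|\mathbf E\|_F$. Conversely, any change $\mathbf Y$ of the rows is realized by $\mathbf E=\mathbf X^\top\mathbf Y$, which has the same norm as $\mathbf Y$. Hence $nD(\rho)$ is the infimum of the *cost*

$$\sum_i|q_i'-q_i|^2+\sum_j|k_j'-k_j|^2$$

over configurations in which at least $\rho n$ distinct keys are selected.

## 4 FINE-GRAINED THEORETICAL ANALYSIS

**Small heads.** Let $G\sim\mathcal N(0,1/2)$, and define $z_\rho\in[-\infty,\infty)$ by $\mathbb P(G\ge z_\rho)=\rho$. For $\kappa\in(0,1]$, set

$$F(\kappa,\rho)=\min_{R\in\mathbb R}\ \mathbb E\Big[(G-R)_+^2+\kappa\,(R-G)_+^2\,\mathbf 1\{G\ge z_\rho\}\Big]. \tag{1}$$

The objective is positive, continuous and coercive, and taking $R=0$ shows $0<F\le1/2$. For $\rho=1$ it is the expectile loss of Newey & Powell (1987).

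**Theorem 1.** *Suppose that $d_h\to\infty$ and $L/d_h\to\alpha\in(0,\infty]$. For every fixed $\rho\in(0,1]$,*

$$D(\rho)\to F(\tanh\alpha,\rho)\quad\text{in probability},$$

*where $\tanh\infty=1$. In particular, $D(1)\to1/2$ when $1\ll d_h\ll L$.*

*Proof sketch.*

1. The excess norms $r_j=|k_j|-\sqrt{d_h}$ are asymptotically distributed as $G$. The angle between a typical query and its nearest key direction has cosine about $c$ and sine about $s$, where $s^2\to e^{-2\alpha}$ (Lemma 1).
2. Every linear-size set of keys offers most queries many competitors at essentially this angle (Lemmas 2 and 4). A perturbation of cost $O(n)$ cannot turn them all away (Lemma 6). The longest perturbed keys, with excess norm $R$, therefore set a level that most selected keys must reach.
3. Lengthening a key by $w$ and turning it and its query by distances $v$ and $u$ gains at most about $cw+su+sv$ in score (Lemma 5). Gaining $c(R-r_j)$ costs $\frac{c^2}{c^2+2s^2}(R-r_j)^2$, and this coefficient tends to $\tanh\alpha$.
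4. A matching of queries to nearby keys attains these costs simultaneously.

**Intermediate heads.** For $d_h>L$, define

$$\ell=\max_{0\le r\le\sqrt{\log(d_h/L)}}\Big(r-\frac{\sqrt{d_h}}{2L}\,r^2\Big). \tag{2}$$

**Theorem 2.** *Suppose that $L\ll d_h\ll L^2$. For every fixed $\rho\in(0,1]$,*

$$\frac{D(\rho)}{\rho\,\ell^2L/d_h}\to1\quad\text{in probability}.$$

*Proof sketch.*

1. Keys with excess norm above $\sqrt{\log(d_h/L)}$ are rare enough to be shortened at negligible cost. Keys above any smaller constant multiple of this level are too numerous to be moved appreciably.
2. The remaining long keys beat a typical query's best ordinary key by about $c\ell$, where $c^2\sim2L/d_h$.
3. The cheapest way to close this gap splits it equally between the query and the key, at cost $c^2\ell^2/2$ per pair.

**Large heads.**

**Theorem 3.** *Suppose that $d_h\ge\eta L^2$ for a constant $\eta>0$. There is $C=C(\eta)$ such that $D(1)\le C/L$ w.h.p. For every fixed $\rho\in(1-e^{-1},1]$ and every positive sequence $a_n\to0$, we have $D(\rho)\ge a_n/L$ w.h.p.*

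*Proof sketch.*

1. A greedy matching gives each query a key whose score is $O(L^{-1/2})$ below the best, in root mean square. A move of the same order closes the gap.
2. The two best scores of a typical query differ by order $L^{-1/2}$. Smaller moves create only $o(n)$ newly selected keys.

**Corollary 1.** *Let $d_h(n)\ge1$ be arbitrary, and let $b_n=o(\sqrt{n/L})$. For every $\varepsilon>0$, w.h.p. all weights with*

$$\|\mathbf W_q'-\mathbf W_q\|_F^2+\|\mathbf W_k'-\mathbf W_k\|_F^2\le b_n^2$$

*satisfy $\operatorname{rk}(\mathbf W_q',\mathbf W_k')\le(1-e^{-1}+\varepsilon)n$. If $d_h\ge\eta L^2$, then w.h.p. the ball of radius $C'(\eta)\sqrt{n/L}$ contains weights with $\operatorname{rk}=n$.*

## 5 DISCUSSIONS

Table 1 collects the results for full rank.

**Table 1:** Squared distance per token from initialization to full rank, with $L=\log n$.

| Head dimension | Leading behavior of $D(1)$ | Main moves in the construction |
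|---|---|---|
| $1\ll d_h\ll L$ | $1/2$ | Normalize the keys |
| $d_h\sim L/\alpha$ | $F(\tanh\alpha,1)$ | Rescale keys and rotate matched pairs |
| $L\ll d_h\ll L^2/\log L$ | $(L/d_h)\log(d_h/L)$ | Shorten rare keys and rotate matched pairs |
| $L^2/\log L\ll d_h\ll L^2$ | $L^3/(4d_h^2)$ | Rotate matched pairs |
| $d_h=\Omega(L^2)$ | Order $1/L$ | Move queries toward matched keys |

1. **Role of the head dimension.** Anonymous (n.d.) argue informally that increasing $d_h$ beyond order $\log n$ has little effect on rank. For the distance to high rank, $\log n$ is instead the scale at which the cost starts to fall. The cost drops by a further factor of order $\log n$ before its order stabilizes at $d_h\asymp\log^2n$.

2. **Consequences for training.** The lower bounds make no assumption on the loss, optimizer or training data. They rule out a rise above the stated rank while the weights stay in the stated ball. They do not show that a particular optimizer stays there, or that the rank cannot fall.

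3. **Limitations.** The results are asymptotic and concern unmasked hardmax attention on one orthonormal input. The constructions depend on that input. Theorem 3 gives the order of the distance but not its constant.

## 6 CONCLUSION

For orthonormal inputs, the low-rank barrier of Gaussian hardmax attention extends from the initialization to every ball of radius $o(\sqrt{n/\log n})$. No larger order of radius works for all head dimensions. For $1\ll d_h\ll\log^2n$, we found the distance to every linear rank with its leading constant. The constant for larger heads, and the cost of raising the rank on many inputs with shared weights, remain open.

## REFERENCES

Noah Amsel, Gilad Yehudai, and Joan Bruna. Quality over quantity in attention layers: When adding more heads hurts. In *ICLR*, 2025.

Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under double-blind review, n.d.

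Srinadh Bhojanapalli, Chulhee Yun, Ankit Singh Rawat, Sashank Reddi, and Sanjiv Kumar. Low-rank bottleneck in multi-head attention models. In *ICML*, 2020.

Shaked Brody, Uri Alon, and Eran Yahav. On the expressivity role of LayerNorm in Transformers' attention. arXiv:2305.02582, 2023.

Lénaïc Chizat, Edouard Oyallon, and Francis Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

David Demeter, Gregory Kimmel, and Doug Downey. Stolen probability: A structural weakness of neural language models. In *ACL*, 2020.

Yihe Dong, Jean-Baptiste Cordonnier, and Andreas Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *ICML*, 2021.

Antoine Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

Themistoklis Haris, Zihan Zhang, and Yuichi Yoshida. Noise stability of Transformer models. arXiv:2602.08287, 2026.

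Tomohiro Hayase and Ryo Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

Alex Henry, Prudhvi Raj Dachapally, Shubham Pawar, and Yuxuan Chen. Query-key normalization for Transformers. In *Findings of EMNLP*, 2020.

Stanisław Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, pp. 271–272, 1994.

M. R. Leadbetter, Georg Lindgren, and Holger Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

Mengda Li and Jianfeng Yao. Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778, 2026.

Thiziri Nait Saada, Alireza Naderi, and Jared Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

Whitney Newey and James Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847, 1987.

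Grigoris Paouris and Petros Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46, 2018.

Miloš Radovanović, Alexandros Nanopoulos, and Mirjana Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

Leslie Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

Ashish Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A APPENDIX

Write $m=d_h$ and $N=\lceil\rho n\rceil$. Until the proof of Corollary 1, we assume that $m\to\infty$, that $L/m\to\alpha\in[0,\infty]$, and that $n$ is large. The constant $C$ may change between occurrences. For random quantities, $o(\cdot)$ is meant in probability. In the lower bounds, all probabilistic events depend only on the initialization, so the estimates are uniform over perturbations.

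Write $\hat x=x/|x|$, and set

$$r_j=|k_j|-\sqrt m,\qquad g_{ij}=\sqrt m\,\langle\hat q_i,\hat k_j\rangle .$$

Primes denote perturbed quantities. Query $i$ selects the key with the largest *score*

$$\langle\hat q_i,k_j\rangle=(1+r_j/\sqrt m)\,g_{ij}.$$

The initial norms are independent of the initial directions. A *vertex* means a query or a key. Let $p(x)=\mathbb P(g_{11}\ge x)$, define $t$ by $p(t)=1/n$, and put

$$c=t/\sqrt m,\qquad s=\sqrt{1-c^2},\qquad H=-p'(t)/p(t),\qquad\sigma=c+1/t .$$

### A.1 Lemmas

**Lemma 1.**

*(a) We have $t\to\infty$, $s^2\to e^{-2\alpha}$ and $H\ge(1-1/m)t$. If $\alpha<\infty$, then $H=O(t)$. If $\alpha=0$, then $t\sim\sqrt{2L}$, and $-p'(x)/p(x)\sim t$ whenever $x\sim t$.*

*(b) For all real $x$, we have $np(t+x)\le e^{-Hx}$.*

*(c) The variable $r_1$ converges in law to $G$, and $\mathbb P(|r_1|>x)\le Ce^{-x^2/4}$ for $x\ge0$. For $0\le x\le m^{1/10}$,*

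$$\frac{e^{-x^2}}{C(1+x)}\le\mathbb P(r_1>x)\le Ce^{-x^2}.$$

*Proof.* The density of $g_{11}$ is $f(x)=C_m(1-x^2/m)^{(m-3)/2}$ on $|x|<\sqrt m$, where $C_m\to(2\pi)^{-1/2}$. Thus $g_{11}$ is asymptotically standard normal, and $t\to\infty$. Since $f$ is log-concave, so is $p$. The tangent line to $\log p$ at $t$ gives (b).

For $0<x<\sqrt m$,

$$p(x)\le\int_x^{\sqrt m}\frac yx f(y)\,dy=\frac{m-x^2}{(m-1)x}f(x),$$

which gives the lower bound on $H$. Suppose that $x\to\infty$ with $x/\sqrt m$ bounded away from $1$. On $[x,x+1]$ we have $-f'/f\sim x/(1-x^2/m)$. Integrating over this interval shows that the last bound is asymptotically an equality. Hence

$$-\frac{p'(x)}{p(x)}\sim\frac{x}{1-x^2/m},\qquad\log p(x)=\frac m2\log\Big(1-\frac{x^2}m\Big)+O(\log x). \tag{3}$$

Taking $x=a\sqrt m$ for fixed $a\in(0,1)$ and using monotonicity gives $s^2\to e^{-2\alpha}$. The rest of (a) follows from (3).

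The density of $r_1$ is proportional to $(1+r/\sqrt m)^{m-1}e^{-r\sqrt m-r^2/2}$, which is $e^{-r^2+o(1)}$ uniformly on $|r|\le m^{1/8}$. Gaussian concentration of $|k_1|$, whose mean lies in $[\sqrt m-1,\sqrt m]$, gives the global tail bound. Together these prove (c). □

By (c) and Chebyshev's inequality, $\sum_jr_j^4\le Cn$ w.h.p. Cauchy–Schwarz then gives, simultaneously for all $E\subseteq[n]$,

$$\sum_{j\in E}(1+r_j^2)\le C\sqrt{n|E|}. \tag{4}$$

Also $\max_j|r_j|\le C\sqrt L$ w.h.p. The same statements hold for the excess norms of the queries.

The next lemma compares the best direction in an arbitrary set of keys with the level $t$. Let $\theta$ be uniform on the sphere of radius $\sqrt m$, independent of the keys. For nonempty $B\subseteq[n]$, put

$$\xi_B=\max_{j\in B}\langle\theta,\hat k_j\rangle-t,\qquad\Lambda=\mathbb E_\theta\Big[\#\{j:\langle\theta,\hat k_j\rangle\ge t\}^2\Big].$$

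We use the following consequence of Ehrhard (1983): if $h$ is convex and $Z$ is a standard Gaussian vector, then $y\mapsto\Phi^{-1}(\mathbb P(h(Z)\le y))$ is concave.

**Lemma 2.** *W.h.p., $\Lambda\le3$. Uniformly over key configurations with $\Lambda\le3$, the following hold.*

*(a) Every nonempty $B$ satisfies $(\mathbb E_\theta\xi_B^4)^{1/4}\le C\sigma\,(1+\log(n/|B|))^3$.*

*(b) If $\alpha>0$, then $\max_{|B|\ge\varepsilon n}\mathbb E_\theta\xi_B^2\to0$ for each fixed $\varepsilon>0$.*

*Proof.* Write $\Lambda=1+\sum_{j\ne l}\varphi_{jl}$, where $\varphi_{jl}$ is the probability over $\theta$ that keys $j$ and $l$ both reach level $t$. Then $\varphi_{jl}\le1/n$ and $\mathbb E\varphi_{jl}=n^{-2}$. By rotation invariance, the variables indexed by distinct unordered pairs are pairwise independent. Thus $\mathbb E\Lambda<2$ and $\operatorname{Var}\Lambda\le2/n$.

Fix keys with $\Lambda\le3$, and let $\beta=|B|/n$. The number of keys in $B$ that reach level $t$ has mean $\beta$ and second moment at most $3$. By Cauchy–Schwarz and Lemma 1(b),

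$$\mathbb P(\xi_B\ge0)\ge\beta^2/3,\qquad\mathbb P(\xi_B>x)\le e^{-Hx}. \tag{5}$$

Let $r$ be an independent copy of $r_1$, so that $Z=(1+r/\sqrt m)\theta$ is standard Gaussian. Define

$$Y=\max_{j\in B}\langle Z,\hat k_j\rangle-t=(1+r/\sqrt m)\xi_B+cr,\qquad\psi(y)=\Phi^{-1}(\mathbb P(Y\le y)).$$

The function $\psi$ is concave, and $Y$ has no atoms.

(a) Put $b=1+\log(1/\beta)$. Since $\mathbb P(r\ge0)\ge1/3$, (5) gives

$$\psi(0)\le a:=\Phi^{-1}(1-\beta^2/9)\le C\sqrt b.$$

For $x\ge1$, the conditions $r\le\sqrt x$ and $\xi_B\le\sqrt x/(2t)$ imply $Y\le x\sigma$. Hence $\mathbb P(Y>x\sigma)\le Ce^{-\sqrt x/4}$, and $\psi(y_1)\ge a+1$ for $y_1=Cb^2\sigma$. Concavity yields $\psi(-y)\le a-y/y_1$ for $y>0$. Therefore $(\mathbb EY_-^4)^{1/4}\le Cy_1(a+1)\le C\sigma b^3$.

On the event $0\le r\le1$ we have $(\xi_B)_-\le Y_-+c$. This event is independent of $\theta$ and has probability at least $1/4$, which gives the bound for $(\xi_B)_-$. The positive part is controlled by (5).

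(b) Take any sequence of admissible key configurations and sets with $\beta\ge\varepsilon$. By (a), $\xi_B$ has bounded fourth moments. Let $\xi$ be a subsequential limit in law. Since $H\to\infty$, (5) gives $\xi\le0$ almost surely and $\mathbb P(\xi=0)\ge\varepsilon^2/3$.

Along this subsequence, $Y$ converges in law to $\xi+\gamma\zeta$, where $\zeta$ is an independent standard normal variable and $\gamma=\lim c/\sqrt2>0$. So $\psi$ converges pointwise to a finite concave function $\psi_\infty$, and $\xi\le0$ implies $\psi_\infty(y)\ge y/\gamma$. A concave function that is bounded below on $\mathbb R$ is constant. Applying this to $\psi_\infty(y)-y/\gamma$ shows that $\xi+\gamma\zeta$ is normal with variance $\gamma^2$. Thus $\operatorname{Var}\xi=0$, and so $\xi=0$. The fourth-moment bound gives $\mathbb E_\theta\xi_B^2\to0$. □

**Lemma 3.** *Let $J$ be a set of $N$ keys, chosen as a function of the keys. There is a bijection $\pi:[N]\to J$ such that $n^{-1}\sum_{i\le N}(g_{i\pi(i)}-t)^2\le C\sigma^2$ w.h.p. If $\alpha>0$, this average is also $o(1)$.*

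*Proof.* For $i=1,\dots,N$ in turn, let $\pi(i)$ maximize $g_{ij}$ over the set $B_i$ of unused keys in $J$. Given the keys and the earlier queries, $g_{i\pi(i)}-t$ has the law of $\xi_{B_i}$, and $|B_i|=N-i+1$.

Every power of $1+\log(1/x)$ is integrable on $(0,1)$. By Lemma 2(a), on $\{\Lambda\le3\}$ the conditional second moments sum to at most $C\sigma^2n$ and the conditional fourth moments to at most $C\sigma^4n$. Chebyshev's inequality for the sum of the conditionally centered squares proves the first claim. For the second, use Lemma 2(b) when $|B_i|\ge\varepsilon n$ and Lemma 2(a) otherwise, and let $\varepsilon\to0$. □

**Lemma 4.** *Let $\alpha>0$ and fix $\varepsilon>0$. W.h.p., for every $B$ with $|B|\ge\varepsilon n$, at most $\varepsilon n$ queries satisfy $\max_{j\in B}g_{ij}<t-\varepsilon$.*

*Proof.* Condition on keys with $\Lambda\le3$. For each $B$, the queries satisfy this inequality independently. By Lemma 2(b), each does so with probability at most some $\delta_n\to0$. A union bound over sets of keys and sets of queries gives failure probability at most $4^n\delta_n^{\varepsilon n}\to0$. □

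Define the *tangents* of the pair $(i,j)$ at its query and at its key by

$$\tau_{ij}=\hat k_j-\frac{g_{ij}}{\sqrt m}\hat q_i,\qquad\bar\tau_{ij}=\hat q_i-\frac{g_{ij}}{\sqrt m}\hat k_j .$$

Both have norm $\sqrt{1-g_{ij}^2/m}$. Given $\hat q_i$ and $(g_{ij})_j$, the directions of $(\tau_{ij})_j$ are independent and uniform in $\hat q_i^\perp$. The same holds at each key.

**Lemma 5.** *Write the perturbed directions as $\hat q_i'=\hat q_i+u_i/\sqrt m$ and $\hat k_j'=\hat k_j+v_j/\sqrt m$. Then*

$$\big|g'_{ij}-g_{ij}-\langle u_i,\tau_{ij}\rangle-\langle v_j,\bar\tau_{ij}\rangle\big|\le\frac{(|u_i|+|v_j|)^2}{2\sqrt m}.$$

*Moreover, $|k_j'-k_j|^2=(r_j'-r_j)^2+|k_j||k_j'||v_j|^2/m$, and likewise for queries.*

*Proof.* Expand

$$g'_{ij}=g_{ij}+\langle u_i,\hat k_j\rangle+\langle v_j,\hat q_i\rangle+\langle u_i,v_j\rangle/\sqrt m,$$

and substitute $\langle u_i,\hat q_i\rangle=-|u_i|^2/(2\sqrt m)$ and $\langle v_j,\hat k_j\rangle=-|v_j|^2/(2\sqrt m)$. The second claim is the law of cosines. □

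**Lemma 6.** *Let $\alpha>0$ and fix $U,\delta>0$. Call $(i,j)$ an edge if $g_{ij}\ge t-U$. Call a vertex irregular if two of its edges have tangents at that vertex whose inner product exceeds $\delta$ in absolute value. Then $o(n)$ edges have an irregular endpoint.*

*Proof.* If $\alpha=\infty$, the tangents of edges have norm $o(1)$, so no vertex is irregular. Otherwise each degree is binomial with mean at most $e^{HU}=e^{O(\sqrt m)}$. Two independent uniform unit vectors in $\mathbb R^{m-1}$ have absolute inner product above $\delta$ with probability at most $2e^{-\delta^2(m-1)/2}$. The expected number of edges in question is therefore at most

$$4n\,\mathbb E[\deg^3]\,e^{-\delta^2(m-1)/2}=o(n).\qquad\square$$

The next lemma turns an approximate assignment into an exact one.

**Lemma 7.** *Let $\alpha<\infty$. W.h.p., distinct initial directions have absolute inner product at most a constant $a<1$; if $\alpha=0$, these inner products are uniformly $o(1)$. The following also holds w.h.p.*

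*Consider a perturbation of cost $nD_0$ and a bijection $\pi:[N]\to J$. Suppose that query norms are unchanged and that, uniformly, directions change by $o(1)$, all keys have $|k_l'|\le(1+o(1))\sqrt m$, and keys in $J$ have $|k_j'|=(1+o(1))\sqrt m$. Define the deficits $\Gamma_i=\max_l\langle\hat q_i',k_l'-k'_{\pi(i)}\rangle\ge0$. Then*

$$\sqrt{D(\rho)}\le\sqrt{D_0}+C\Big(\frac1n\sum_{i\le N}\Gamma_i^2\Big)^{1/2}.$$

*Proof.* The first claim follows from (3) and a union bound over $O(n^2)$ pairs. It implies $\langle\hat k_j',k_j'-k_l'\rangle\ge\delta\sqrt m$ for $j\in J$ and $l\ne j$, where $\delta=(1-a)/2$. Hence the query $q_i'+x|q_i|\hat k'_{\pi(i)}$ strictly selects $\pi(i)$ whenever $x>\Gamma_i/(\delta\sqrt m)$. Since $L=O(m)$, all query norms are at most $C\sqrt m$ w.h.p. The triangle inequality completes the proof. □

For the last lemma, put $\lambda=L/\sqrt m$ and $A=\log(m/L)$. When $\alpha=0$, we have $A\to\infty$ and $Hc\sim tc\sim2\lambda$.

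**Lemma 8.** *Let $\alpha=0$, and suppose that $\lambda\to\infty$ or $\lambda=O(1)$. Shorten each key to $\tilde k_j=(\sqrt m+\tilde r_j)\hat k_j$, where $\tilde r_j=\min(r_j,\sqrt A)$. Take $\pi$ from Lemma 3 with $J=[N]$. W.h.p., the cost is at most $Cn(L/m+n^{-1/3})$, and the deficits satisfy*

$$\Gamma_i\le\Gamma_0+e_i,\qquad e_i\ge0,\qquad\sum_{i\le N}e_i^2\le C\sigma^2n.$$

*Here $\Gamma_0=(1+o(1))c\ell$ if $\lambda\to\infty$, and $\Gamma_0=C/t$ if $\lambda=O(1)$.*

*Proof.* Lemma 1(c) gives $\mathbb E(r_1-\sqrt A)_+^2\le Ce^{-A}=CL/m$. Chebyshev's inequality then bounds the cost.

Let $T_i=\max_l\langle\hat q_i,\tilde k_l\rangle$ and $x\ge0$. A score above $t+x$ requires

$$g_{il}>\frac{t+x}{1+(\tilde r_l)_+/\sqrt m}\ge t+\frac{x}{1+\sqrt{A/m}}-c(\tilde r_l)_+ .$$

Set $H'=H/(1+\sqrt{A/m})\sim t$ and $V=\log\big(n^{-1}\sum_le^{Hc(\tilde r_l)_+}\big)$. By Lemma 1(b), $\mathbb P(T_i>t+x\mid\text{keys})\le e^{V-H'x}$. The $T_i$ are conditionally independent, so w.h.p.

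$$\sum_i(T_i-t-V/H')_+^2\le C\sigma^2n.$$

Also, w.h.p., $|\langle\hat q_i,\tilde k_{\pi(i)}\rangle-t|\le2|g_{i\pi(i)}-t|+c|r_{\pi(i)}|$ for all $i\le N$. By Lemma 3 and (4), these errors have squared sum at most $C\sigma^2n$. It remains to bound $V/H'$.

If $\lambda=O(1)$, then $Hc=O(1)$, and $V\le C$ w.h.p. by Lemma 1(c) and Chebyshev's inequality. If $\lambda\to\infty$, then $\ell\ge\frac12\min(\sqrt A,\lambda)\to\infty$. By Lemma 1(c) and (2),

$$\mathbb Ee^V\le1+CHc\int_0^{\sqrt A}e^{Hcr-r^2}dr\le1+C\lambda\exp\Big(\max_{0\le r\le\sqrt A}(Hcr-r^2)\Big)=e^{(2+o(1))\lambda\ell}.$$

Markov's inequality gives $e^V\le\lambda\,\mathbb Ee^V$ w.h.p. Hence $V/H'\le(1+o(1))c\ell$. □

### A.2 Proof of Theorem 1

Put $\kappa=\tanh\alpha$. By Lemma 1, $c$ is bounded away from zero and

$$\frac{c^2}{c^2+2s^2}=\frac{1-s^2}{1+s^2}\to\kappa.$$

**Lower bound.** Fix a small $\varepsilon\le\rho/100$, and let $M=1/\varepsilon$. Since $F\le1/2$, it suffices to consider perturbations of cost at most $n$ that select at least $\rho n$ keys.

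Call a vertex *good* if it moves by at most $M$ and its initial norm is within $M$ of $\sqrt m$. W.h.p., at most $\varepsilon n$ vertices are not good. Write $w_j=r_j'-r_j$. By Lemma 5, good vertices have $|u_i|,|v_j|\le2M$. A good query costs at least $(1-o(1))|u_i|^2$, and a good key costs at least $w_j^2+(1-o(1))|v_j|^2$.

Let $B$ consist of the $\lceil\varepsilon n\rceil$ good keys with the largest $r_j'$, and put $R=\min_{j\in B}r_j'$. Then $|R|\le2M$.

*Step 1: most queries have a high score.* Use Lemma 6 with $U=\varepsilon$ and $\delta=\varepsilon^4/8$. Call an edge between good vertices *disturbed at $i$* if $\langle u_i,\tau_{ij}\rangle<-\varepsilon$, and *disturbed at $j$* if $\langle v_j,\bar\tau_{ij}\rangle<-\varepsilon$.

Suppose that $h$ edges are disturbed at a vertex that is not irregular. Summing their tangents gives $h^2\varepsilon^2\le4M^2(h+\delta h^2)$, so $h\le8\varepsilon^{-4}$. In total, at most $17\varepsilon^{-4}n$ edges are disturbed.

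Split $B$ into $P=\lceil17\varepsilon^{-5}\rceil$ parts, each of size at least $\varepsilon n/(2P)$. By Lemma 4 with parameter $\varepsilon/(2P)$, all but $\varepsilon n$ queries have an edge into every part. At most $\varepsilon n$ queries have $P$ or more disturbed edges. Thus all but $3\varepsilon n$ queries are good and have an undisturbed edge into $B$. By Lemma 5, their largest perturbed score is at least

$$(1+R/\sqrt m)(t-3\varepsilon-o(1))\ge t+cR-4\varepsilon. \tag{6}$$

*Step 2: selected keys must pay.* Let $J$ be the set of selected keys, and pair each with one query that selects it. These pairs are disjoint. Discard a pair $(i,j)$ if $i$ is an exception in Step 1, if $j$ is not good, or if $\max_lg_{il}>t+\varepsilon$. By Lemma 1(b), the last condition affects $o(n)$ queries. So at most $5\varepsilon n$ pairs are discarded.

For a remaining pair, the perturbed score is $g_{ij}+O(M)$, and (6) gives $g_{ij}=t+O(M)$. Its tangents therefore have norm $s+o(1)$, and its score is at most

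$$t+\varepsilon+s|u_i|+s|v_j|+c(r_j+w_j)+o(1).$$

Comparison with (6) gives $cw_j+s|u_i|+s|v_j|\ge c(R-r_j)-6\varepsilon$. By Cauchy–Schwarz,

$$w_j^2+|u_i|^2+|v_j|^2\ge\frac{c^2}{c^2+2s^2}\,(R-r_j-6\varepsilon/c)_+^2 .$$

In addition, a good key outside $B$ has $r_j'\le R$ and costs at least $(r_j-R)_+^2$. The two charges are positive on disjoint sets of keys. Hence, for a set $E$ of at most $8\varepsilon n$ keys,

$$\text{cost}\ge\sum_{j\notin E}(r_j-R)_+^2+(\kappa-o(1))\sum_{j\in J\setminus E}(R-r_j-6\varepsilon/c)_+^2. \tag{7}$$

*Step 3: removing the errors.* At least $n/4$ keys outside $E$ have $r_j\ge0$, and at least $\rho n/2$ keys in $J\setminus E$ have $r_j\le z_{\rho/4}$. Since the cost is at most $n$, (7) forces $|R|\le R_0$, where $R_0$ depends only on $\rho$ and $\alpha$.

By (4), restoring the keys in $E$ and removing the shift $6\varepsilon/c$ changes the right side of (7) by $O(\sqrt\varepsilon\,n)$. The sum over $J$ is then smallest when $J$ consists of the $N$ longest initial keys. The law of large numbers, uniformly in $|R|\le R_0$, gives

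$$D(\rho)\ge F(\kappa,\rho)-O(\sqrt\varepsilon)-o(1).$$

Let $\varepsilon\to0$.

For the upper bounds, let $R$ attain the minimum in (1), and let $J$ be the set of the $N$ longest keys.

**Upper bound for $\alpha<\infty$.** Take $\pi$ from Lemma 3 and fix $M>|R|$. Call a pair $(i,j)$ with $j=\pi(i)$ *active* if $-M\le r_j\le R$ and $g_{ij}\ge t-1$. For an active pair, set $\mu_j=c(R-r_j)/(c^2+2s^2)$ and

$$r_j'=r_j+c\mu_j,\qquad\hat q_i'\propto\hat q_i+\frac{\mu_j\tau_{ij}}{\sqrt m},\qquad\hat k_j'\propto\hat k_j+\frac{\mu_j\bar\tau_{ij}}{\sqrt m}. \tag{8}$$

Set $r_j'=R$ for all other keys in $J$ and for all keys with $r_j>R$. Change nothing else.

Every key now has $r_j'\le R$. Active pairs have $u_i=\mu_j\tau_{ij}+o(1)$ and $v_j=\mu_j\bar\tau_{ij}+o(1)$, uniformly. All but $o(n)$ matched pairs have $|g_{ij}-t|\le1$, and hence tangents of norm $s+o(1)$. Lemma 5 and (4) bound the cost by

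$$n\Big(F(\kappa,\rho)+\mathbb E\big[(R-G)^2\mathbf 1\{G<-M\}\big]+o(1)\Big). \tag{9}$$

We next bound the deficits. There is a constant $U\ge1$, depending on $M$, such that all $\mu_j\le U$ and all $|g'_{il}-g_{il}|\le U$. Fix $\varepsilon\in(0,1)$, and use Lemma 6 with this $U$ and $\delta=\varepsilon/U$. All but $o(n)$ queries $i\le N$ satisfy $|g_{i\pi(i)}-t|\le\varepsilon$ and $\max_lg_{il}\le t+\varepsilon$, and have no edge with an irregular endpoint. Fix such a query, and let $j=\pi(i)$.

If the pair is active, its score is at least

$$t-\varepsilon+2s^2\mu_j+c(r_j+c\mu_j)-o(1)=t+cR-\varepsilon-o(1).$$

The final bound also holds for an inactive pair, where $r_j'=R$.

Now let $l\ne j$. If $(i,l)$ is not an edge, then $g'_{il}\le t$. If it is an edge, then any rotation at $i$ or $l$ is along the tangent of a different edge. So $g'_{il}\le t+\varepsilon+2U\delta+o(1)$. In both cases, the score of $l$ is at most $t+cR+3\varepsilon+o(1)$. Thus $\Gamma_i\le4\varepsilon+o(1)$.

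For the exceptional queries, we use

$$\Gamma_i\le C_M+2\big(\max_lg_{il}-t\big)_++|g_{i\pi(i)}-t|.$$

The last two terms have squared sum $o(n)$, by Lemmas 1(b) and 3. Since $\varepsilon$ is arbitrary, $\sum_i\Gamma_i^2=o(n)$. Apply Lemma 7 and let $M\to\infty$ in (9).

**Upper bound for $\alpha=\infty$.** Set $r_j'=R$ for all $j\in J$ and for all keys with $r_j>R$. This costs $(F(1,\rho)+o(1))n$, and every key in $J$ now has maximal norm. We show that moving the queries at cost $o(n)$ makes every key in $J$ selected.

Let $\nu(z)$ be the uniform measure of a cap of chord radius $z$ on the unit sphere. Choose $\delta$ with $N\nu(\delta)=m^4$. Since $L/m\to\infty$, (3) gives $\delta\to0$. The derivative $\nu'(z)$ is proportional to $z^{m-2}(1-z^2/4)^{(m-3)/2}$, so $z(\log\nu')'(z)\ge2m/3-1$ for $z\le1$. Therefore $\nu(a\delta)\le a^{2m/3}\nu(\delta)$ for $a\in(0,1)$. With $a=1-m^{-4/5}$, this gives $n\nu(a\delta)=O(m^{-2})$.

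Join $i\le N$ to $j\in J$ when $|\hat q_i-\hat k_j|\le\delta$. Since $J$ is independent of the directions, each degree is binomial with mean $m^4$. Deleting at most $2Nm^2$ edges in expectation makes every degree at most $m^4$. By König's edge-coloring theorem, the remaining graph is a union of $m^4$ matchings. The largest has expected size at least $N-2N/m^2$.

Discard a pair $(i,j)$ of this matching if some key direction is within $a\delta$ of $\hat q_i$, or if another key direction is within $a\delta$ of $\hat k_j$. This removes $O(n/m^2)$ pairs in expectation. For a retained pair, put $q_i'=|q_i|(\hat q_i+\vartheta\hat k_j)$ with $\vartheta=3m^{-4/5}$. For $l\ne j$,

$$2\langle\hat q_i+\vartheta\hat k_j,\hat k_j-\hat k_l\rangle=|\hat q_i-\hat k_l|^2-|\hat q_i-\hat k_j|^2+\vartheta|\hat k_j-\hat k_l|^2\ge\delta^2(a^2-1+\vartheta a^2)>0 .$$

Key $j$ has maximal norm and positive score, so it is selected. These moves cost at most $\vartheta^2\sum_i|q_i|^2=o(n)$.

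Pair the remaining queries $i\le N$ with the remaining keys of $J$ arbitrarily, and set $q_i'=\hat k_j$, which selects $j$. There are $O(n/m^2)$ such pairs in expectation. Each costs at most $C\big(m+(|q_i|-\sqrt m)^2\big)$, so their total cost is $o(n)$ by (4) for queries. □

### A.3 Proof of Theorem 2

Here $\alpha=0$ and $\lambda\to\infty$. The maximizer in (2) is $r_*=\min(\sqrt A,\lambda)\to\infty$, and $r_*/2\le\ell\le r_*$. Put $\omega=c\ell$. Then

$$\omega^2/2\sim\ell^2L/m,\qquad\omega^2\le3Ae^{-A}\to0,\qquad\sigma+m^{-1/2}=o(\omega),\qquad H\omega\to\infty .$$

W.h.p., all initial norms are $(1+o(1))\sqrt m$.

**Upper bound.** Shorten the keys as in Lemma 8, at cost $o(n\omega^2)$. Rotate every matched pair as in (8) with $\mu_j=\omega/2$, making no further change to the norms. The rotations cost $(1+o(1))N\omega^2/2$.

Distinct initial directions have inner products $o(1)$, by Lemma 7. By Lemma 5, each matched score therefore increases by $(1+o(1))\omega$, and every other score changes by $o(\omega)$. The new deficits are at most $e_i+o(\omega)$, so their squared sum is $o(n\omega^2)$. Lemma 7 gives $D(\rho)\le(1+o(1))\rho\omega^2/2$.

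**Lower bound.** Fix $\varepsilon\in(0,1/10)$. Put $b=(1-\varepsilon)r_*$ and $\beta=\mathbb P(r_1\ge b)$. By Lemma 1(c), $\log(1/\beta)\sim b^2$, and so $\beta\ge e^{-(1-\varepsilon)A}$. In particular, $\omega^2=o(\beta)$.

Let $\Delta=r_*$, and define $t_0$ by $np(t_0)=\Delta/\beta$. Since $\log(\Delta/\beta)\sim b^2=o(L)$, (3) gives $t_0\sim t$. Lemma 1(a) then gives

$$t-t_0\sim b^2/t\sim cb^2/(2\lambda). \tag{10}$$

In this proof, call $(i,j)$ an *edge* if $r_j\ge b$ and $g_{ij}\ge t_0$. A query has binomial degree with mean $\Delta\to\infty$. A key with $r_j\ge b$ has binomial degree with mean $\Delta/\beta\le m/L$. W.h.p., the following hold.

1. All but $o(n)$ queries have degree at least $\Delta/2$, by Chebyshev's and Markov's inequalities.
2. The key degrees satisfy $\sum_j(\deg j-2\Delta/\beta)_+=o(\Delta n)$, because each summand has mean at most $1$.
3. At every vertex, the tangents of its edges satisfy $\sum\langle x,\tau\rangle^2\le C|x|^2$ for all $x$.

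To verify the third property, note that a degree exceeds $m$ with probability at most $(e/L)^m$. A matrix of at most $m$ independent uniform unit vectors in $\mathbb R^{m-1}$ has operator norm at most $C$, except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1). Since $m\gg L$, a union bound covers all $2n$ vertices.

Consider a perturbation of cost at most $n\omega^2$ that selects at least $\rho n$ keys. Call a vertex *good* if it moves by at most $1$. Only $o(\beta n)$ vertices are not good. By property 2, $o(\Delta n)$ edges end at keys that are not good.

Call an edge between good vertices *disturbed* if $|\langle u_i,\tau_{ij}\rangle|>\varepsilon\omega$ or $|\langle v_j,\bar\tau_{ij}\rangle|>\varepsilon\omega$. By property 3 and Lemma 5, at most $Cn/\varepsilon^2=o(\Delta n)$ edges are disturbed. Property 1 now shows that all but $o(n)$ queries are good and have an undisturbed edge to a good key. By (10), their largest score is at least

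$$\Big(1+\frac{b-1}{\sqrt m}\Big)\big(t_0-2\varepsilon\omega-o(\omega)\big)=t+c\Big(b-\frac{b^2}{2\lambda}\Big)-2\varepsilon\omega-o(\omega)\ge t+(1-4\varepsilon)\omega. \tag{11}$$

The last step uses $b-b^2/(2\lambda)\ge(1-\varepsilon)\ell$, which follows from concavity.

Pair each selected key with one query that selects it. For all but $o(n)$ pairs $(i,j)$, both vertices are good, (11) applies, $r_j\le\varepsilon\ell$, and $g_{ij}\le t+\varepsilon\omega$. The last two assertions use $\ell\to\infty$ and Lemma 1(b) with $H\omega\to\infty$. The score of such a pair is at most

$$\Big(1+\frac{\varepsilon\ell+1}{\sqrt m}\Big)\big(t+\varepsilon\omega+|u_i|+|v_j|+o(\omega)\big)\le t+3\varepsilon\omega+(1+o(1))(|u_i|+|v_j|).$$

Comparison with (11) gives $|u_i|+|v_j|\ge(1-8\varepsilon)\omega$. The pair therefore costs at least $(1-o(1))(1-8\varepsilon)^2\omega^2/2$. There are at least $(\rho-o(1))n$ such disjoint pairs. Letting $\varepsilon\to0$ completes the proof. □

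### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Here $\alpha=0$, $\lambda=O(1)$ and $\sigma^2=O(1/L)$. Lemmas 7 and 8 with $\rho=1$ give $D(1)\le C/L$ w.h.p.

For the lower bound, we establish three facts about the initialization.

First, the initial rank is at most $(1-e^{-1}+o(1))n$. This uses the occupancy argument of Anonymous (n.d.). Given the keys, the queries select independently, with common probabilities $p_1,\dots,p_n$. By Jensen's inequality, the conditional mean rank is

$$\sum_j\big(1-(1-p_j)^n\big)\le n\big(1-(1-1/n)^n\big).$$

Changing one query changes the rank by at most one, so the conditional variance is at most $n$.

Second, the scores of a fixed query are $n$ independent standard normal variables. The gap between the largest two, multiplied by $\sqrt{2L}$, converges in law to a standard exponential variable (Leadbetter et al., 1983, Chapters 1–2). Hence, for any $\delta_n\to0$, only $o(n)$ queries have a gap of at most $8\delta_n/\sqrt L$.

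Third, every set $E$ of at most $\delta_n^2n$ keys is selected by $o(n)$ queries, uniformly in $E$. To see this, fix $x>0$, and let $I_j$ count the queries that give key $j$ a score above $t-x/t$. Such a score requires $g_{ij}\ge t-x/t-c(r_j)_+$. Given the keys, $I_j$ is thus binomial with mean at most $\exp(Hx/t+Hc(r_j)_+)$. Since $Hc=O(1)$, Lemma 1(c) gives $\mathbb EI_j^2\le C_x$. Therefore

$$\sum_{j\in E}I_j\le\Big(|E|\sum_jI_j^2\Big)^{1/2}=o(n).$$

By considering keys with $r_j\ge0$, we see that each score exceeds $t-x/t$ with probability at least $p(t-x/t)/3\ge e^x/(4n)$. The expected fraction of queries with no such score is at most $\exp(-e^x/4)$. Letting $x\to\infty$ proves the third fact.

Now consider a perturbation of cost at most $a_nn/L$, and put $\delta_n=a_n^{1/4}$. Call a vertex *good* if it moves by at most $\delta_n/\sqrt L$. At most $\delta_n^2n$ vertices are not good. All initial norms are $(1+o(1))\sqrt m$, and $|\hat q'-\hat q|\le2|q'-q|/|q|$. So a score between good vertices changes by at most $4\delta_n/\sqrt L$.

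By the second and third facts, all but $o(n)$ queries are good, initially select a good key, and have a gap above $8\delta_n/\sqrt L$. Each such query now selects either its original key or a key that is not good. The rank therefore increases by at most $o(n)$. By the first fact, it stays below $\rho n$ w.h.p. □

*Proof of Corollary 1.* The second claim is part of Theorem 3. For the first, we may assume that $\rho:=1-e^{-1}+\varepsilon\le1$. Every subsequence has a further subsequence along which either $m$ is constant or one of Theorems 1–3 applies. Under Theorem 1 or 2, $L\,D(\rho)\to\infty$ in probability, which gives the claim. Under Theorem 3, choose $a_n\to0$ with $a_n>b_n^2L/n$.

It remains to treat constant $m$. Fix $M>0$. By the uniform law of large numbers for half-spaces in $\mathbb R^m$, w.h.p. every unit vector $e$ has $\langle e,k_l\rangle>M+2$ for at least $\frac12\Phi(-M-2)\,n$ keys. Only $o(n)$ keys move by more than $1$. Hence every nonzero perturbed query has a score above $M+1$.

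A key selected by such a query either moves by more than $1$ or has $|k_j|>M$. Zero queries all select the first key. The rank is therefore at most $(\mathbb P(|k_1|>M)+o(1))n$, which is below $\rho n$ when $M$ is large. □
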